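# Time-Reversal of Obliquely Reflected Diffusions on Constrained Domains with Corners

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected diffusion models generate constrained data by running a reflected process backwards in time. Fishman et al. (2023) justify this for normally reflected Brownian motion in a smooth bounded domain, and oblique reflection on a smooth boundary is also understood. However, domains defined by several inequalities have corners, which an obliquely reflected process can visit. In this work, we prove the time-reversal formula for every Markov semimartingale reflected diffusion with smooth data on an inequality-constrained Riemannian manifold. The only geometric assumption is that constraints active at the same point have distinct normals. The initial law is arbitrary, and no condition is placed on the density or on the dual reflection field. In particular, we reverse every semimartingale reflecting Brownian motion in an orthant with non-degenerate covariance, a case left open by Shkolnikov and Karatzas (2013). We also prove integrability bounds for the score and show that their exponents are optimal.

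## 1 Introduction

A diffusion model is built from a noising process and from a formula for its time-reversal, whose drift involves the score $\nabla\log p_t$ of the noised data. When the data satisfy inequality constraints, the noising process can be kept feasible by reflection (Fishman et al., 2023; Lou and Ermon, 2023). The main theorem of Fishman et al. (2023) states that normally reflected Brownian motion in a smooth bounded domain reverses into a solution of a Skorokhod problem with the score as drift. If the boundary is smooth and the reflection is oblique, the reflection direction is in addition mirrored about the normal (Cattiaux, 1988).

However, much less is known when corners and oblique reflection occur together. This is the usual situation for queueing networks, and it already arises when correlated noise is confined to a box by coordinatewise reflection. Three difficulties appear, all of them in the quadrant:

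1. The mirrored directions need not define a semimartingale reflected process.
2. When they do, the reversed law need not be absolutely continuous with respect to the law of that process.
3. The Fisher information can be infinite at every positive time.

It is therefore not clear that the reversed process is even a semimartingale.

In this work, we show that it is, and that the expected formula holds with no new term at the corners (Theorem 3.2). The theorem covers curved, non-convex and unbounded domains, cusps, and vertices where any number of faces meet. The proof rests on two observations: (i) the semimartingale property of the forward process makes the inverse distance to the corners integrable along its paths, and (ii) this one integral controls both the score and the error made by cutting off the corners. We then apply the result to orthants (Corollary 5.1) and show that our bounds on the score cannot be improved (Proposition 5.2).

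## 2 Background

**Riemannian manifolds.** Let $\mathcal N$ be a smooth $d$-dimensional Riemannian manifold without boundary. Inner products, the operators $\nabla$, $\operatorname{div}$, $\Delta$, and densities all refer to its metric. A smooth non-degenerate diffusion matrix $a(x)$ on $\mathbb R^d$ corresponds to the metric $a(x)^{-1}$.

**Constrained manifolds.** Given finitely many functions $f_i\in C^\infty(\mathcal N)$, we set
$$
\mathcal M=\{x: f_i(x)<0\ \ \forall i\},\qquad \mathcal E=\{x: f_i(x)\le 0\ \ \forall i\},\qquad I(x)=\{i: f_i(x)=0\}.
$$
The *faces* are $F_i=\{x\in\mathcal E: I(x)=\{i\}\}$, with union $F$ and surface measure $\sigma$. The *corner set* is $\Sigma=\{x\in\mathcal E:|I(x)|\ge2\}$. The *regular part* $\mathcal R=\mathcal E\setminus\Sigma=\mathcal M\cup F$ is a manifold with boundary $F$. Smoothness on $\mathcal R$ always means smoothness up to $F$.

**A1.** For every $x\in\mathcal E$, the gradients $\nabla f_i(x)$, $i\in I(x)$, are non-zero, and the outward normals $n_i(x)=\nabla f_i(x)/|\nabla f_i(x)|$, $i\in I(x)$, are pairwise distinct.

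We assume **A1** throughout. It holds for every convex polyhedron described without repeated constraints, and it allows cusps, where $n_i=-n_j$. We measure the distance to the corners, and to the ends of the time interval $[0,T]$, by
$$
\rho_{ij}=(f_i^2+f_j^2)^{1/2},\qquad \delta(t,x)=\min\Big\{1,\ \sqrt t,\ \sqrt{T-t},\ \min_{i<j}\rho_{ij}(x)\Big\}.
$$

**Reflection fields.** Let $b$ and $r_i$ be smooth vector fields on $\mathcal N$, with $\langle r_i,n_i\rangle=1$ on $F_i$. On $F_i$ we write $n=n_i$ and $r=r_i$. The *dual* field on $F$ is
$$
r^*=2n-r .
$$

## 3 Reflected Diffusions on Domains with Corners

We state the time-reversal formula in Section 3.1 and the bounds on the score in Section 3.2. The proofs are in the supplementary material.

### 3.1 Obliquely reflected diffusions

**Skorokhod problem.** We prescribe the direction of reflection on the faces only. At the corners we allow any push of bounded variation.

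**Definition 3.1.** A *reflected diffusion* with drift $b$ and reflection field $r$ is a triple $(X_t,\ell_t,c_t)_{t\in[0,T]}$, adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions, with the following properties.

(a) $X$ is continuous and takes values in $\mathcal E$.

(b) $\ell$ is finite, continuous and non-decreasing, $\ell_0=0$, and $d\ell$ is carried by $\{t:X_t\in F\}$.

(c) $dc_t=\xi_t\,d|c|_t$, where $\xi_t\in T_{X_t}\mathcal N$ is a progressively measurable unit vector, $|c|$ is finite, continuous, adapted and non-decreasing, $|c|_0=0$, and $d|c|$ is carried by $\{t:X_t\in\Sigma\}$.

(d) With $dk_t=r(X_t)\,d\ell_t+dc_t$ and $\mathcal A=\frac12\Delta+\langle b,\nabla\rangle$, the process
$$
M^\varphi_t=\varphi(X_t)-\varphi(X_0)-\int_0^t\mathcal A\varphi(X_s)\,ds+\int_0^t\langle\nabla\varphi(X_s),dk_s\rangle \tag{1}
$$
is a local martingale for every $\varphi\in C^\infty(\mathcal N)$.

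The same definition applies to a time-dependent drift whose norm is almost surely integrable along the path. In Euclidean space, Lévy's characterisation shows that (d) is the equation $dX_t=b(X_t)dt+dB_t-dk_t$ for a Brownian motion $B$. We write $|k|$ for the total variation of $k$.

Let $\mathcal G_t$ be the completion of $\sigma(X_s:s\in[t,T])$. We call $X$ *Markov* if, for each $t$, the $\sigma$-fields $\mathcal F_t$ and $\mathcal G_t$ are conditionally independent given $X_t$.

**Time-reversal.** Our main result is the following. The score is set to zero wherever it is undefined.

**Theorem 3.2.** *Assume **A1**. Let $(X,\ell,c)$ be a Markov reflected diffusion with drift $b$, reflection field $r$ and any initial law.*

*(a) Almost surely, $X_t\in\mathcal M$ for almost every $t$. There is $p\in C^\infty((0,T)\times\mathcal R)$ such that, for every $t\in(0,T)$, the law of $X_t$ has density $p_t$ on $\mathcal R$. Moreover,*
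$$
\int_0^T|\nabla\log p_t(X_t)|\,dt<\infty\quad\text{almost surely.}\tag{2}
$$

*(b) Define*
$$
\overleftarrow X_t=X_{T-t},\qquad \overleftarrow\ell_t=\ell_T-\ell_{T-t},\qquad |\overleftarrow c|_t=|c|_T-|c|_{T-t},\qquad d\overleftarrow c_t=-\xi_{T-t}\,d|\overleftarrow c|_t .
$$
*In the augmented filtration of $\overleftarrow X$, the triple $(\overleftarrow X,\overleftarrow\ell,\overleftarrow c)$ is a reflected diffusion on the closed interval $[0,T]$, with drift $\nabla\log p_{T-t}-b$ and reflection field $r^*$.*

In Euclidean space, this says that for some Brownian motion $\overleftarrow B$,
$$
d\overleftarrow X_t=(\nabla\log p_{T-t}-b)(\overleftarrow X_t)\,dt+d\overleftarrow B_t-r^*(\overleftarrow X_t)\,d\overleftarrow\ell_t-d\overleftarrow c_t .
$$
Theorem 3.2 of Fishman et al. (2023) is the case of a bounded Euclidean domain given by one constraint, with $b=0$ and $r=n$. We require neither uniqueness for the forward equation nor any moment of $|k|_T$.

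The proof is completed in Appendix E. Away from $\Sigma$, it is a local form of the duality argument of Haussmann and Pardoux (1986), which Petit (1997) and Fishman et al. (2023) also use. The new part is the passage through $\Sigma$. We cut off the *gradient* of the test function, so that only one derivative falls on the cutoff. The resulting error has order $1/\rho_{ij}$, which is integrable along the path, whereas $1/\rho_{ij}^2$ need not be.

**The corner term.** Reversal changes the sign of a push at the corners, and creates none. Under the usual condition on the reflection directions, there is no such push.

**Proposition 3.3.** *Assume **A1**. Suppose that $dk=\sum_i r_i(X)\,d\Lambda^i$, where $\Lambda^i$ is continuous and non-decreasing and $d\Lambda^i$ is carried by $\{f_i(X)=0\}$. Suppose that for every $x\in\Sigma$ there is $\nu\in\operatorname{span}\{n_i(x):i\in I(x)\}$ with $\langle\nu,r_j(x)\rangle>0$ for all $j\in I(x)$. Then no $d\Lambda^i$ charges $\{X\in\Sigma\}$, and $c=\overleftarrow c=0$.*

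This is the boundary property of Reiman and Williams (1988); see Kang and Williams (2007) for curved domains. We include a short proof in Appendix A.

### 3.2 Score and loss

A first moment of the reflection term turns (2) into a bound in expectation.

**Proposition 3.4.** *In the setting of Theorem 3.2, suppose that $\mathbb E|k|_T<\infty$. Then, for every compact $K\subset\mathcal E$,*
$$
\mathbb E\int_0^T\mathbf 1_K(X_t)\Big\{|\nabla\log p_t(X_t)|+\delta(t,X_t)\,|\nabla\log p_t(X_t)|^2\Big\}dt<\infty .\tag{3}
$$

On a compact domain, the score matching loss weighted by $\delta$ is therefore finite for every bounded score network. Section 5.2 shows that the weight cannot be dropped from (3).

## 4 Related Work

**Time-reversal of diffusions.** Without a boundary, the classical references are Haussmann and Pardoux (1986) and Millet et al. (1989). Cattiaux et al. (2023) treat singular drifts of finite entropy, a setting in which the score is square integrable. Cattiaux (1988) treats smooth boundaries, including oblique reflection, and Petit (1997) adapts the Haussmann–Pardoux method to the orthant. For oblique reflection with corners, Williams (1988) solves the skew-symmetric case, where the invariant density is exponential. Dubédat (2004) and Kager (2007) obtain explicit reversals in certain planar wedges.

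**Normal reflection.** Normally reflected Brownian motion is symmetric, so its reversal is a space-time $h$-transform of itself. It is a semimartingale even in Lipschitz domains (Bass and Hsu, 1990), and we claim no novelty for this symmetric case. Recent analyses of reflected generative models also use normal or conormal reflection (Cont, 2026; Holk et al., 2026; Korolev et al., 2026; Wang and Kanamori, 2026).

**Comparison with Shkolnikov and Karatzas (2013).** This preprint is the closest work. It considers stationary reflected Brownian motion in the orthant with a diagonally dominant covariance. All principal submatrices of both the reflection matrix and its dual are assumed to have positive row sums. The reversed equation is obtained under the further hypothesis that the stationary density is positive and $C^2$ on the closed orthant. The authors note that they cannot treat general covariances and completely-$\mathcal S$ reflection matrices. Corollary 5.1 does so, without stationarity or any hypothesis on the density.

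Their method represents the reversed law as absolutely continuous with respect to a dual process. Section 5.2 shows that such a representation can fail, even for some data satisfying their Assumption 1.

## 5 Examples

We first apply the results to orthants, and then use the quadrant to test their sharpness.

### 5.1 Reflecting Brownian motion in an orthant

A square matrix $R$ is *completely-$\mathcal S$* if each principal submatrix maps some non-negative vector to a strictly positive one. Let $W$ be a Brownian motion with positive definite covariance $\Gamma$, let $b\in\mathbb R^d$, and consider
$$
X_t=X_0+bt+W_t+RL_t\in[0,\infty)^d. \tag{4}
$$
Here $L^i$ is continuous, non-decreasing, starts from $0$ and increases only when $X^i=0$. Solutions exist from every starting point if and only if $R$ is completely-$\mathcal S$. They are then unique in law and Markov (Reiman and Williams, 1988; Taylor and Williams, 1993). In the next statement, $\nabla$ is the Euclidean gradient.

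**Corollary 5.1.** *Let $R$ be completely-$\mathcal S$, let $X_0$ have any law, and put $R^*=2\Gamma\operatorname{diag}(R_{ii}/\Gamma_{ii})-R$. There is a Brownian motion $\overleftarrow W$ with covariance $\Gamma$, in the reversed filtration, such that for all $t\in[0,T]$,*
$$
X_{T-t}=X_T-bt+\int_0^t\Gamma\nabla\log p_{T-s}(X_{T-s})\,ds+\overleftarrow W_t+R^*(L_T-L_{T-t}).
$$
*The expectation in (3), taken without the indicator, is at most $C(\sqrt T+T)$, where $C$ depends only on $(b,\Gamma,R)$. In particular, every stationary distribution has a density in $W^{1,1}((0,\infty)^d)$.*

No condition is placed on $R^*$. For instance, take $\Gamma=\mathrm{Id}$ and $R=\begin{pmatrix}1&2\\2&1\end{pmatrix}$. Then $R^*=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}$ is not completely-$\mathcal S$, and the formula still holds. Theorem 3.2 and Proposition 3.3 apply in the same way to the processes in convex polyhedra constructed by Dai and Williams (1995).

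### 5.2 Sharpness in the quadrant

Fix $\alpha\in(0,1)$, and take $d=2$, $\Gamma=\mathrm{Id}$ and
$$
R=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix},\qquad\beta=\tan(\pi\alpha/4).\tag{5}
$$

**Proposition 5.2.** *Let $b=0$ and $X_0=0$. For every $m>1$ and $t>0$,*
$$
\mathbb E\big[\mathbf 1_{\{|X_t|\le1\}}\,|X_t|^{m+\alpha-2}\,|\nabla\log p_t(X_t)|^m\big]=\infty .
$$

Taking $m=2-\alpha$ with $\alpha$ close to $1$ shows that the first power of the score in (3) cannot be replaced by any larger power. Taking $m=2$ shows that $\delta$ cannot be replaced by $\delta^\gamma$ for any $\gamma<1$. In particular, the Fisher information is infinite at all positive times.

The matrices (5) also rule out a change of measure from the dual process. In a wedge, the corner is reached from outside if and only if the parameter of Varadhan and Williams (1985) is positive. This parameter equals $\alpha$ for $R$ and $-\alpha$ for $R^*$. By Girsanov's theorem, a constant drift does not change which events on a finite horizon are null. Hence, for $b=(-1,-1)$, the stationary process and its reversal visit the corner with positive probability, while a dual process started from a density never does.

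## 6 Discussion

We have shown that semimartingale reflected diffusions on inequality-constrained manifolds reverse into processes of the same kind, whether or not they visit the corners. The corners limit the integrability of the score but leave the form of the reversed equation unchanged.

Two questions remain. First, like the theorem it extends, Theorem 3.2 identifies an equation solved by the reversed process. We do not prove uniqueness for that equation when corners are visited. Second, our estimates use ellipticity, so degenerate covariances are not covered.

---

# Supplementary to: Time-Reversal of Obliquely Reflected Diffusions on Constrained Domains with Corners

## Introduction

Appendix A bounds the time spent near the corners. Appendix B collects the parabolic theory we need, and Appendix C uses it to derive the Kolmogorov equations on $\mathcal R$. The score is estimated in Appendix D, the time-reversal formula is proved in Appendix E, and Appendix F treats the examples.

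Constants $C$ may change from line to line. We set
$$
V=\sum_{i<j}\rho_{ij}^{-1},\qquad H_t=\int_0^tV(X_s)\,ds .
$$
The function $V$ is smooth on $\mathcal R$ and infinite on $\Sigma$. Comparing (1) for $\varphi^2$ with Itô's formula gives $d\langle M^\varphi\rangle_t=|\nabla\varphi|^2(X_t)\,dt$. Functions in $C_c^\infty(\mathcal R)$ are extended smoothly to $\mathcal N$ so as to vanish near $\Sigma$.

## A Time spent near the corners

The next lemma adapts the classical computation of the radial part of a planar semimartingale.

**Lemma A.1.** *Almost surely, $H_T<\infty$ and $X_t\in\mathcal M$ for almost every $t$. If $\mathbb E|k|_T<\infty$, then $\mathbb E\int_0^T(\mathbf 1_KV)(X_t)\,dt<\infty$ for every compact $K$.*

*Proof.* Fix $i<j$ and $0\le\theta\in C_c^\infty(\mathcal N)$, and let $K=\mathcal E\cap\operatorname{supp}\theta$. For $\varepsilon\in(0,1]$, put $\rho_\varepsilon=(\varepsilon^2+f_i^2+f_j^2)^{1/2}$. Both $\rho_\varepsilon$ and $\nabla\rho_\varepsilon$ are bounded on $K$, uniformly in $\varepsilon$, and
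$$
\Delta\rho_\varepsilon=\frac{f_i\Delta f_i+f_j\Delta f_j}{\rho_\varepsilon}+\frac{\varepsilon^2(|\nabla f_i|^2+|\nabla f_j|^2)+|f_j\nabla f_i-f_i\nabla f_j|^2}{\rho_\varepsilon^3}.\tag{6}
$$
By **A1** and compactness, there is $\kappa>0$ such that, on $K\cap\{\rho_{ij}\le\kappa\}$,
$$
|\lambda\nabla f_i-\mu\nabla f_j|^2\ge\kappa(\lambda^2+\mu^2)\qquad\text{for all }\lambda,\mu\ge0 .
$$
Since $f_i,f_j\le0$ on $K$, the second numerator in (6) is at least $\kappa\rho_\varepsilon^2$ on this set. On the rest of $K$ we have $1/\rho_\varepsilon\le1/\kappa$. Hence $\mathcal A(\theta\rho_\varepsilon)\ge\kappa\theta/(2\rho_\varepsilon)-C$ on $\mathcal E$, with $C$ independent of $\varepsilon$.

Apply (1) to $\theta\rho_\varepsilon$ at time $\tau_N=T\wedge\inf\{t:|k|_t\ge N\}$, take expectations and let $\varepsilon\downarrow0$. By monotone convergence,
$$
\mathbb E\int_0^{\tau_N}\frac{\theta}{\rho_{ij}}(X_t)\,dt\le C\big(1+T+\mathbb E|k|_{\tau_N}\big).
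$$
Each path has compact range and satisfies $\tau_N=T$ for large $N$. This proves both assertions about $V$, and shows that no time is spent in $\Sigma$.

Finally, the occupation times formula for $f_i(X)$ gives $\int_0^T\mathbf 1_{\{f_i(X_t)=0\}}|\nabla f_i|^2(X_t)\,dt=0$. By **A1**, no time is spent in $F_i$. ∎

**Proof of Proposition 3.3.** Let $\theta\in C_c^\infty((-1,1))$ equal $1$ near $0$, and put $\varphi_\varepsilon=f_i\,\theta(\rho_{ij}/\varepsilon)$ for $i\ne j$. This smooth function is supported in $\{\rho_{ij}\le\varepsilon\}$. On compact sets it satisfies
$$
|\varphi_\varepsilon|\le C\varepsilon,\qquad|\nabla\varphi_\varepsilon|\le C,\qquad|\mathcal A\varphi_\varepsilon|\le C(1+V).
$$
Moreover, $\nabla\varphi_\varepsilon\to\mathbf 1_{\{\rho_{ij}=0\}}\nabla f_i$ pointwise. Let $\varepsilon\to0$ in (1), using Lemma A.1 and dominated convergence for the drift and for the bracket. We obtain
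$$
\int_0^t\mathbf 1_{\{\rho_{ij}(X_s)=0\}}\langle\nabla f_i(X_s),dk_s\rangle=0\qquad\text{for all }t .
$$
Write $\Lambda=\sum_j\Lambda^j$ and $\lambda^j=d\Lambda^j/d\Lambda$. For $d\Lambda$-almost every $t$ with $X_t\in\Sigma$, the vector $\sum_{j\in I(X_t)}\lambda_t^jr_j(X_t)$ is thus orthogonal to every active normal, and hence to $\nu$. But the $\lambda^j_t$, $j\in I(X_t)$, are non-negative and sum to one, so its inner product with $\nu$ is positive. Therefore $d\Lambda$ does not charge $\{X\in\Sigma\}$. ∎

## B Parabolic regularity on the faces

**Green's formula.** Let $r^{\rm tan}=r-n$, and define
$$
\mathcal A^*\psi=\tfrac12\Delta\psi-\operatorname{div}(b\psi),\qquad\mathcal B\varphi=\langle r,\nabla\varphi\rangle,\qquad\mathcal B^*\psi=\langle r^*,\nabla\psi\rangle-\big(\operatorname{div}_Fr^{\rm tan}+2\langle b,n\rangle\big)\psi .
$$
Let $\varphi,\psi\in C^\infty(\mathcal R)$, one of them with compact support. The divergence theorem in $\mathcal M$, followed by an integration by parts in $F$, gives
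$$
\int_{\mathcal M}(\psi\mathcal A\varphi-\varphi\mathcal A^*\psi)=\frac12\int_F(\psi\mathcal B\varphi-\varphi\mathcal B^*\psi)\,d\sigma .\tag{7}
$$

**Local models.** For $x_0\in\mathcal R$, choose a bounded smooth domain $D\subset\mathcal M$, inside a chart, such that $\overline D$ is a compact neighbourhood of $x_0$ in $\mathcal R$. Equip $\partial D$ with a smooth field of unit normal component that agrees with $r$ near $x_0$. We call this a *local model*. Formula (7) holds on it as well.

Near a point of $F$ there are coordinates in which the face is $\{x_d=0\}$ and $r=\partial_d$. These give cutoffs $\eta$ with arbitrarily small support, equal to $1$ near the point, and satisfying $\langle r,\nabla\eta\rangle=0$ on $F$. They also show that $\varphi|_F$ and $\mathcal B\varphi$ can be prescribed independently. The same holds for $r^*$.

**Classical estimates.** Let $\mathcal L$ be a uniformly elliptic second-order operator on a bounded smooth domain $D$. Let $\mathcal C$ be a first-order boundary operator whose direction is nowhere tangent. Assume that all coefficients are smooth. We use the following facts (Ladyzhenskaya et al., 1968, §I.2, §IV.5 and §IV.10).

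**(P1)** For $g\in C_c^\infty((t_0,t_1)\times D)$ and $w_0\in C_c^\infty(D)$, the problem $(\partial_t-\mathcal L)w=g$, $\mathcal Cw=0$, $w(t_0)=w_0$ has a solution in $C^\infty([t_0,t_1]\times\overline D)$. It satisfies $\|w\|_\infty\le C(\|g\|_\infty+\|w_0\|_\infty)$.

**(P2)** Let $w$ be a smooth solution of $(\partial_t-\mathcal L)w=0$, $\mathcal Cw=0$ in a relatively open set $S'\subset\mathbb R\times\overline D$, and let $S\subset S'$ be compact. Then $\|w\|_{C^m(S)}\le C\|w\|_{L^1(S')}$ for every $m$. The constant depends only on $m$, $d$, the distance from $S$ to the relative complement of $S'$, the ellipticity and obliqueness constants, and bounds on finitely many derivatives of the coefficients and of the boundary within $S'$.

Estimate (P2) is the local Schauder estimate, with the supremum norm on the right replaced by the $L^1$ norm through the usual interpolation argument. We deduce a boundary version of Weyl's lemma.

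**Lemma B.1.** *Let $\mathcal U\subset(0,T)\times\mathcal R$ be relatively open, and let $\lambda\ge0$. Let $\mu$ be a signed Radon measure on $\mathcal U$ that does not charge $(0,T)\times F$. Suppose that one of the following holds:*

*(i) $\int(\partial_t+\mathcal A-\lambda V)\varphi\,d\mu=0$ for all $\varphi\in C_c^\infty(\mathcal U)$ with $\mathcal B\varphi=0$;*

*(ii) $\int(\partial_t-\mathcal A^*)\psi\,d\mu=0$ for all $\psi\in C_c^\infty(\mathcal U)$ with $\mathcal B^*\psi=0$.*

*Then $\mu$ has a density in $C^\infty(\mathcal U)$.*

*Proof.* Assume (i), and work in a local model $[t_0,t_1]\times\overline D$ around a given point of $\mathcal U$. Choose a space-time cutoff $\eta$ with $\mathcal B\eta=0$, supported in the part of $\mathcal U$ where the model agrees with the original data. Take it equal to $1$ near $\overline Q$, where $Q$ is a small open coordinate box or half-box at the point. Let $S$ be the support of the derivatives of $\eta$. Let $S'$ be a relative neighbourhood of $S$ whose closure does not meet $\overline Q$.

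For $g\in C_c^\infty(Q)$, use (P1) to solve $(\partial_t+\mathcal A-\lambda V)\varphi=g$, $\mathcal B\varphi=0$, $\varphi(t_1)=0$. Testing (i) with $\eta\varphi$ and applying (P2) gives
$$
\Big|\int g\,d\mu\Big|\le C\|\varphi\|_{C^1(S)}\le C\|\varphi\|_{L^1(S')}=C\sup_h\iint\varphi h .
$$
The supremum is over smooth $h$ with $|h|\le1$ and compact support in $S'\cap((t_0,t_1)\times D)$.

For such $h$, solve $(\partial_t-\mathcal A^*+\lambda V)\psi_h=h$, $\mathcal B^*\psi_h=0$, $\psi_h(t_0)=0$. By (7), $\iint\varphi h=-\iint g\psi_h$. Since $h=0$ near $\overline Q$, (P1) and (P2) bound $\psi_h$ in every $C^m(\overline Q)$, uniformly in $h$.

Now take $g=\partial^\gamma g_0$, with $g_0\in C_c^\infty(Q)$ and $\gamma$ a space-time multi-index. Integration by parts gives $|\int\partial^\gamma g_0\,d\mu|\le C_\gamma\|g_0\|_{L^1}$. All distributional derivatives of $\mu$ are thus bounded in $Q$, so $\mu$ has a density that is smooth on $\overline Q$. Case (ii) follows by exchanging the two boundary value problems. ∎

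## C Kolmogorov equations away from the corners

**Lemma C.1.** *Let $\lambda\in\{0,1\}$. There is $q^\lambda\in C^\infty((0,T)\times\mathcal R)$ such that, for every $t\in(0,T)$, the measure $\mathbb E[e^{-\lambda H_t};X_t\in\cdot\,]$ has density $q_t^\lambda$ on $\mathcal R$. It satisfies*
$$
\partial_tq^\lambda=(\mathcal A^*-\lambda V)q^\lambda,\qquad\mathcal B^*q^\lambda=0.\tag{8}
$$
*With $p=q^0$, every Borel function $\theta\ge0$ satisfies*
$$
\mathbb E\int_0^T\theta(t,X_t)\,d\ell_t=\frac12\int_0^T\!\!\int_F\theta\,p\,d\sigma\,dt .\tag{9}
$$
*Both sides are finite when $\theta=\mathbf 1_K$ with $K\subset\mathcal R$ compact.*

*Proof.* Choose $\varphi\in C_c^\infty(\mathcal R)$ with $\mathcal B\varphi\ge\mathbf 1_K$ on $F$. All the terms of (1) other than the reflection term are integrable, so $\mathbb E\int_0^T\mathbf 1_K(X)\,d\ell<\infty$.

For $\varphi\in C_c^\infty((0,T)\times\mathcal R)$, Itô's formula now gives
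$$
\mathbb E\int_0^Te^{-\lambda H_t}(\partial_t+\mathcal A-\lambda V)\varphi(t,X_t)\,dt=\mathbb E\int_0^Te^{-\lambda H_t}\mathcal B\varphi(t,X_t)\,d\ell_t .\tag{10}
$$
Lemmas A.1 and B.1(i) provide a smooth function $q^\lambda$ that is the required density for almost every $t$. Continuity of the paths extends this to every $t\in(0,T)$.

In (10), test functions supported in $(0,T)\times\mathcal M$ give the interior equation. By (7), those with $\mathcal B\varphi=0$ then give the boundary condition. For general $\varphi$ and $\lambda=0$, (7) and (10) give (9) with $\theta=\mathcal B\varphi$. This is an arbitrary test function on $(0,T)\times F$, so (9) follows. ∎

Put $\mathcal O=\{(t,x)\in(0,T)\times\mathcal R:p_t(x)>0\}$, which is relatively open in $(0,T)\times\mathcal E$. By Lemmas A.1 and C.1, almost surely $(t,X_t)\in\mathcal O$ for $(dt+d\ell_t)$-almost every $t$.

**Lemma C.2.** *Let $t_1\le T$, and let $G$ be $\mathcal G_{t_1}$-measurable with $|G|\le1$. Let $U_t$ be the càdlàg version of $\mathbb E[G\mid\mathcal F_t]$. There is $u\in C^\infty(\mathcal O\cap\{t<t_1\})$ with $|u|\le1$ such that, almost surely, $U_t=u(t,X_t)$ for all $t<t_1$ with $(t,X_t)\in\mathcal O$.*

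*Proof.* By the Markov property, there is a jointly Borel function $u$ with $|u|\le1$ and $U_t=u_t(X_t)$ almost surely, for each $t\le t_1$. We show that $u$ satisfies Lemma B.1(ii) locally.

Fix $(t_0,x_0)\in\mathcal O$ with $t_0<t_1$, and a local model $D$ at $x_0$. Take a spatial cutoff $\eta$ with $\mathcal B\eta=0$, supported where the model agrees with the original data. Choose a neighbourhood $J\times D_0$ of $(t_0,x_0)$ in $(0,t_1)\times\mathcal R$ on which $\eta=1$ and $p$ is bounded below by a positive constant.

For $s<t$ in $J$, let $\tau$ be the first time after $s$ at which $\eta(X)=0$. The semimartingale $\eta(X)$ has no reflection term, and its drift and bracket have bounded densities. By the Burkholder–Davis–Gundy inequality,
$$
\mathbb P(X_s\in D_0,\ \tau\le t)\le\mathbb E\sup_{w\in[s,t]}|\eta(X_w)-\eta(X_s)|^4\le C(t-s)^2 .\tag{11}
$$

For bounded $\psi$ vanishing outside $D_0$, define the signed measure
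$$
\mu^\psi_{s,t}=\mathbb E\big[(\psi/p_s)(X_s);\,X_t\in\cdot\,\big].
$$
Since $U$ is a martingale, $\mu_{s,t}^\psi(u_t)=\int\psi u_s$.

For $\phi\in C_c^\infty(D)$ with $|\phi|\le1$, let $P_w\phi$ be the solution given by (P1) for $(\mathcal A,\mathcal B)$, with initial value $\phi$ and no source. On $\{X_s\in D_0\}$, the process $w\mapsto P_{t-w}\phi(X_w)$, stopped at $\tau$, is a bounded martingale on $[s,t]$. Using (11) and $\mathbb P(X_t\in F)=0$, we obtain
$$
\Big|\mu^\psi_{s,t}(\phi)-\int\psi P_{t-s}\phi\Big|+|\mu_{s,t}^\psi|(\mathcal E\setminus D)\le C\|\psi\|_\infty(t-s)^2,\tag{12}
$$
with $C$ independent of $\phi$.

Now let $\psi\in C_c^\infty(D_0)$ satisfy $\mathcal B^*\psi=0$. By (7),
$$
\int\psi P_{t-s}\phi=\int\psi\phi+\int_s^t\!\!\int(\mathcal A^*\psi)P_{t-w}\phi\,dw .
$$
Apply (12) to $\psi$ and to $\mathcal A^*\psi$, and take the supremum over $\phi$. This shows that the measure $\mu_{s,t}^\psi-\psi\,d\mathrm{vol}-\int_s^t\mu_{w,t}^{\mathcal A^*\psi}dw$ has total variation at most $C_\psi(t-s)^2$. Integrating $u_t$ against it gives
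$$
\Big|\int\psi(u_s-u_t)-\int_s^t\!\!\int u_w\,\mathcal A^*\psi\,dw\Big|\le C_\psi(t-s)^2 .
$$
The expression inside the absolute value is additive over adjacent time intervals, so it is zero.

Let $\psi\in C_c^\infty(J\times D_0)$ satisfy $\mathcal B^*\psi=0$. Apply the last identity to the time slices of $\psi$ and $\partial_t\psi$, and sum over partitions of vanishing mesh. This gives $\iint u\,(\partial_t-\mathcal A^*)\psi=0$. By Lemma B.1, $u$ has a smooth version on $\mathcal O\cap\{t<t_1\}$.

For this version, almost surely, $U_t=u(t,X_t)$ for almost every $t$ in the open set $\{t<t_1:(t,X_t)\in\mathcal O\}$. Right-continuity extends the equality to the whole set. ∎

## D Integrability of the score

**Lemma D.1.** *For every compact $K\subset\mathcal E$ there are a compact $K'\subset\mathcal E$ and a constant $C$ such that, for $q\in\{q^0,q^1\}$,*
$$
\int_0^T\!\!\int_K\Big(|\nabla q|+\delta\,\frac{|\nabla q|^2}{q}\mathbf 1_{\{q>0\}}\Big)\le C\int_0^T\!\!\int_{K'}\big(1+V+t^{-1/2}+(T-t)^{-1/2}\big)\,q .\tag{13}
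$$
*If $K\subset\mathcal R$, one can take $K'\subset\mathcal R$.*

*Proof.* For $z=(t,x)\in(0,T)\times K$, consider the cylinder
$$
Q_z=\{(t',x'):|t'-t|<\kappa^2\delta(z)^2,\ \operatorname{dist}(x,x')<\kappa\delta(z)\}.
$$
The $f_i$ are Lipschitz near $K$. We can therefore fix $\kappa>0$ so small that:

- the spatial sections of all the cylinders lie in one compact set;
- $\delta(z)/2\le\delta\le2\delta(z)$ on $Q_z$;
- at most one $f_i$ has a zero in the spatial section of $Q_z$.

For the last point, zeros of both $f_i$ and $f_j$ would give $\rho_{ij}(x)\le C\kappa\delta(z)<\delta(z)$, which is impossible. Thus, within $Q_z$, the boundary of the domain is empty or is a piece of one smooth face.

Rescale $Q_z$ parabolically to unit size. The metric, $b$, $f_i$ and $r_i$ are smooth on $\mathcal N$, and $|\nabla f_i|$ is bounded below on compact subsets of $\mathcal E\cap\{f_i=0\}$. Also, $|\nabla^mV|\le C_m\delta^{-1-m}$. Hence (P2) applies to (8) with a constant independent of $z$. In the rescaled variables, the $C^2$ norm of $q$ on the cylinder of half the size is at most $C\bar q$, where
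$$
\bar q=\delta(z)^{-d-2}\iint_{Q_z}q
$$
and $q$ is extended by zero outside $\mathcal R$.

Next we show that $|\nabla q|^2\le Cq\bar q$ at the centre. By Taylor's formula, a non-negative $C^2$ function $w$ on a ball of fixed radius satisfies $|\nabla w|^2\le Cw\|w\|_{C^2}$ at the centre (Glaeser, 1963). This proves the claim unless the centre is close to the face. In that case, take coordinates in which the face is $\{x_d=0\}$ and the boundary condition reads $\partial_dq+a(x_1,\dots,x_{d-1})q=0$. The function $w=e^{ax_d}q$ has $\partial_dw=0$ on the face. Its even extension is therefore $C^2$ and non-negative, and the same inequality applies.

Returning to the original scale, we have shown that the integrand on the left of (13) is at most $C\delta(z)^{-d-3}\iint_{Q_z}q$. For fixed $z'$, the set $\{z:z'\in Q_z\}$ has measure at most $C\delta(z')^{d+2}$, and $\delta(z)\ge\delta(z')/2$ on it. By Fubini's theorem, the left side of (13) is at most $C\int_0^T\int_{K'}q/\delta$. Here $K'$ is the intersection of $\mathcal E$ with the closure of the union of the spatial sections. This proves (13).

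For small $\kappa$, each $\rho_{ij}$ is at least $\rho_{ij}(x)/2$ on $Q_z$, which gives the last assertion. ∎

**Proof of Proposition 3.4.** Take $q=p$ in (13) and use Lemma A.1. ∎

**Proof of Theorem 3.2(a).** In view of Lemmas A.1 and C.1, only (2) remains. Since $\mathbb EH_T$ need not be finite, we first work with $q=q^1$. It satisfies
$$
\iint Vq=\mathbb E\int_0^Te^{-H_t}\,dH_t\le1 .
$$
By (13), for every compact $K$,
$$
\mathbb E\int_0^Te^{-H_t}\mathbf 1_K(X_t)\,|\nabla\log q_t(X_t)|\,dt\le\int_0^T\!\!\int_K|\nabla q|<\infty .
$$
Hence $\int_0^T|\nabla\log q_t(X_t)|\,dt<\infty$ almost surely. It is enough to prove the same for $v=q/p$, which is smooth on $\mathcal O$.

Consider the backward martingale $N_t=\mathbb E[e^{-H_T}\mid\mathcal G_t]$. By the Markov property, for each $t$, almost surely
$$
N_t=e^{H_t-H_T}\,v(t,X_t)\qquad\text{on }\{(t,X_t)\in\mathcal O\}.\tag{14}
$$
This martingale is closed by a strictly positive random variable, so its infimum over rational times is almost surely positive. By (14) and continuity, $v(t,X_t)$ is almost surely bounded away from zero on $\{t:(t,X_t)\in\mathcal O\}$.

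Let $\theta\in C_c(\mathcal O)$ with $0\le\theta\le1$, and let $t_j=jT/m$. By orthogonality of martingale increments, the sum
$$
\sum_j\theta(t_j,X_{t_j})\,(N_{t_{j+1}}-N_{t_j})^2
$$
has expectation at most $1$. Choose a globally smooth $\tilde v$ equal to $v$ near $\operatorname{supp}\theta$. By (14) and Itô's formula for $e^{H_t}\tilde v(t,X_t)$, the sum converges in probability, as $m\to\infty$, to
$$
\int_0^Te^{2(H_t-H_T)}\,(\theta|\nabla v|^2)(t,X_t)\,dt .
$$
Apply Fatou's lemma and let $\theta\uparrow\mathbf 1_{\mathcal O}$. We get $\int_0^T|\nabla v|^2(t,X_t)\,dt<\infty$ almost surely. With the lower bound on $v$, this shows that $\nabla\log v$ is square integrable along the path. Since $\nabla\log p=\nabla\log q-\nabla\log v$, (2) follows. ∎

## E Time-reversal

We now prove Theorem 3.2(b). Fix $\varphi\in C_c^\infty(\mathcal N)$. For $\chi\in C^\infty(\mathcal N)$, put $\zeta=\chi\nabla\varphi$ and
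$$
Z^\chi_t=\int_0^t\chi(X_w)\,dM_w^\varphi+\int_0^t\big(\operatorname{div}\zeta+\langle\zeta,\nabla\log p_w\rangle\big)(X_w)\,dw-2\int_0^t\langle\zeta,n\rangle(X_w)\,d\ell_w .\tag{15}
$$
This process is well defined by (2). Our goal is to show that $Z^1_{T-t}-Z^1_T$ is a $(\mathcal G_{T-t})$-martingale.

**Adaptedness.** Let $\theta_m\in C_c(\mathcal M)$ be non-negative and increase to $\mathbf 1_{\mathcal M}$. By Lemma A.1, in probability,
$$
M_t^\varphi-M_s^\varphi=\lim_m\int_s^t\theta_m(X_w)\{d\varphi(X_w)-\mathcal A\varphi(X_w)\,dw\}.
$$
The increments of $M^\varphi$ after time $s$ are therefore $\mathcal G_s$-measurable. By (1), so are those of $\int\langle\nabla\varphi,dk\rangle$, for every $\varphi$. Restricting these measures to $\{X\in F\}$ and to $\{X\in\Sigma\}$ recovers $d\ell$ and $dc$. Thus $\overleftarrow\ell$, $\overleftarrow c$ and $Z^\chi_{T-t}-Z^\chi_T$ are adapted to $(\mathcal G_{T-t})$.

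**Reversal away from the corners.** Suppose that $\chi$ vanishes near $\Sigma$, so that $K=\mathcal E\cap\operatorname{supp}\zeta$ is a compact subset of $\mathcal R$. The first term of (15), which we call $M$, is a square-integrable martingale. The other two have integrable variation by Lemmas D.1 and C.1, because $V$ is bounded on $K'$.

Let $0\le s<t\le T$, and let $G$ be $\mathcal G_t$-measurable with $|G|\le1$. Take $U$ and $u$ from Lemma C.2. By the Kunita–Watanabe inequality, $[U,M]$ is absolutely continuous and has integrable variation. On the open set $\{w<t:(w,X_w)\in\mathcal O\}$, which has full Lebesgue measure in $[0,t]$, we have $U_w=u(w,X_w)$. Covariation is local in time, so Itô's formula gives $d[U,M]_w=\langle\nabla u,\zeta\rangle(w,X_w)\,dw$ on $[0,t]$. Therefore
$$
\mathbb E[G(M_t-M_s)]=\int_s^t\!\!\int_{\{p_w>0\}}p\,\langle\nabla u,\zeta\rangle\,dw,\tag{16}
$$
and the integral converges absolutely.

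Choose smooth functions $h_\varepsilon$ on $[0,\infty)$ that vanish near $0$, with $0\le h'_\varepsilon\le1$ and $h_\varepsilon'\to1$ on $(0,\infty)$. For each $w\in(s,t)$, the divergence theorem gives
$$
\int h_\varepsilon(p)\langle\nabla u,\zeta\rangle=-\int u\big\{h_\varepsilon(p)\operatorname{div}\zeta+h'_\varepsilon(p)\langle\nabla p,\zeta\rangle\big\}+\int_Fu\,h_\varepsilon(p)\langle\zeta,n\rangle\,d\sigma .
$$
Integrate in $w$ and let $\varepsilon\to0$. The integrability noted above justifies dominated convergence in every term. By (9) and (16),
$$
\mathbb E[G(M_t-M_s)]=-\mathbb E\int_s^tU_w\big(\operatorname{div}\zeta+\langle\zeta,\nabla\log p_w\rangle\big)(X_w)\,dw+2\,\mathbb E\int_s^tU_w\langle\zeta,n\rangle(X_w)\,d\ell_w .
$$
Since $U$ is the optional projection of $G$, we may replace $U_w$ by $G$ on the right. This gives $\mathbb E[G(Z_t^\chi-Z_s^\chi)]=0$. Hence $Z^\chi_{T-t}-Z_T^\chi$ is a continuous $(\mathcal G_{T-t})$-martingale. Its bracket is $\int_{T-t}^T|\zeta|^2(X_w)\,dw$, because sums of squared increments do not depend on the direction of time.

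**Removing the cutoff.** Let $\theta\in C_c^\infty((-1,1))$ equal $1$ near $0$, with $0\le\theta\le1$, and put
$$
\chi_\varepsilon=\prod_{i<j}\big(1-\theta(\rho_{ij}/\varepsilon)\big).
$$
This function is smooth and vanishes near $\Sigma$. Near any given point of $\mathcal R$ it equals $1$ for small $\varepsilon$. On $\operatorname{supp}\varphi$ we have $|\nabla\chi_\varepsilon|\le CV$, and so
$$
|\operatorname{div}(\chi_\varepsilon\nabla\varphi)|\le C(1+V)
$$
uniformly in $\varepsilon$. We can now pass to the limit in each term of (15):

- the stochastic integral converges in $L^2$, because $X$ spends no time in $\Sigma$;
- the divergence term converges almost surely, because $H_T<\infty$;
- the score term converges almost surely, by (2);
- the boundary term converges almost surely, because $d\ell$ is finite and carried by $\{X\in F\}$.

Thus $Z_t^{\chi_\varepsilon}\to Z_t^1$ in probability for each $t$. The martingales $Z^{\chi_\varepsilon}_{T-t}-Z^{\chi_\varepsilon}_T$ have second moments at most $T\|\nabla\varphi\|^2_\infty$, so they converge in $L^1$. Their limit $Z^1_{T-t}-Z^1_T$ is a $(\mathcal G_{T-t})$-martingale. Being continuous, it remains one in the right-continuous augmentation.

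**Identification.** Substituting (1) into (15) with $\chi=1$ gives
$$
\begin{aligned}
Z^1_{T-t}-Z^1_T={}&\varphi(X_{T-t})-\varphi(X_T)-\int_{T-t}^T\Big(\tfrac12\Delta\varphi+\langle\nabla\log p_w-b,\nabla\varphi\rangle\Big)(X_w)\,dw\\
&+\int_{T-t}^T\langle\nabla\varphi,2n-r\rangle(X_w)\,d\ell_w-\int_{T-t}^T\langle\nabla\varphi(X_w),dc_w\rangle .
\end{aligned}
$$
This is the process (1) for $(\overleftarrow X,\overleftarrow\ell,\overleftarrow c)$, with drift $\nabla\log p_{T-t}-b$ and reflection field $r^*$. For general $\varphi\in C^\infty(\mathcal N)$, stop $\overleftarrow X$ when it leaves a large compact set. ∎

## F Proofs for the examples

**Proof of Corollary 5.1.** Equip $\mathbb R^d$ with the metric $\Gamma^{-1}$ and take $f_i(x)=-x_i$. The Riemannian gradient is then $\Gamma\nabla$. Equation (4) has the form required in Proposition 3.3, with
$$
n_i=-\frac{\Gamma e_i}{\sqrt{\Gamma_{ii}}},\qquad r_i=-\frac{\sqrt{\Gamma_{ii}}}{R_{ii}}Re_i,\qquad\Lambda^i=\frac{R_{ii}}{\sqrt{\Gamma_{ii}}}L^i .
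$$
The matrix $(\langle n_i,r_j\rangle)$ is obtained from $R$ by positive rescalings of its rows and columns. The transpose of a completely-$\mathcal S$ matrix is completely-$\mathcal S$ (Reiman and Williams, 1988), so the vectors $\nu$ exist. Hence $c=0$ and $\mathbf 1_{F_i}(X)\,d\ell=d\Lambda^i$. Since $-r_i^*\,d\Lambda^i=R^*e_i\,dL^i$, Theorem 3.2 gives the reversed equation.

The oscillation inequality of Bernard and El Kharroubi (1991) gives $|L_T|\le C\sup_{t\le T}|bt+W_t|$ for completely-$\mathcal S$ matrices $R$. The function $\rho_\varepsilon$ in (6) is now Lipschitz, uniformly in $\varepsilon$, and satisfies $\Delta\rho_\varepsilon\ge\kappa/\rho_\varepsilon$ everywhere. Applying (1) to it yields
$$
\mathbb EH_T\le C\big(\mathbb E|X_T-X_0|+T+\mathbb E|L_T|\big)\le C(\sqrt T+T).
$$
The data are constant, so every bound in the proof of Lemma D.1 is uniform in space and in $T$. Hence (13) holds with $K=K'=\mathcal E$, which gives the stated estimate. For a stationary initial law, $p_t$ does not depend on $t$, so $\nabla p\in L^1$. By Lemma A.1, such a law gives no mass to the boundary. ∎

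**Proof of Proposition 5.2.** By uniqueness in law and scaling, $X_t$ has the law of $\sqrt t\,X_1$. Lemma A.1 then shows that $\mathbb P(X_t\in\mathcal M)=1$ for every $t>0$.

In polar coordinates $(\varrho,\vartheta)$, consider the harmonic function of Varadhan and Williams (1985),
$$
\Phi=\varrho^\alpha\cos\big(\alpha(\vartheta-\pi/4)\big).
$$
It is comparable to $\varrho^\alpha$ on the quadrant, and $|\nabla\Phi|=\alpha\varrho^{\alpha-1}$. By (5), $\mathcal B\Phi=0$ on both faces.

Choose a smooth convex function $g_\varepsilon$ with $g_\varepsilon=0$ on $[0,\varepsilon]$, $g_\varepsilon'=1$ on $[2\varepsilon,\infty)$ and $g_\varepsilon''\le2/\varepsilon$. The function $g_\varepsilon(\Phi)$ is smooth with bounded gradient, so (1) gives
$$
\mathbb E\,g_\varepsilon(\Phi(X_1))=\frac12\,\mathbb E\int_0^1\big(g_\varepsilon''(\Phi)|\nabla\Phi|^2\big)(X_t)\,dt\le C\,\mathbb E\int_0^1|X_t|^{\alpha-2}\mathbf 1_{\{\varepsilon\le\Phi(X_t)\le2\varepsilon\}}\,dt .
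$$
As $\varepsilon\to0$, the left side tends to $\mathbb E\Phi(X_1)>0$. The right side would tend to zero if $\mathbb E\int_0^1|X_t|^{\alpha-2}dt$ were finite, so this expectation is infinite. By scaling it equals $(2/\alpha)\,\mathbb E|X_1|^{\alpha-2}$. Therefore
$$
\mathbb E\big[\mathbf 1_{\{|X_t|\le1/2\}}|X_t|^{\alpha-2}\big]=\infty\qquad\text{for every }t>0.\tag{17}
$$

For $g\in C^1((0,\infty))$ vanishing for large $\varrho$, Hardy's inequality states that
$$
\int_0^\infty|g|^m\varrho^{\alpha-1}\,d\varrho\le(m/\alpha)^m\int_0^\infty|g'|^m\varrho^{m+\alpha-1}\,d\varrho .
$$
Apply it on each ray to $g=\theta(\varrho)\{(p_t+\varepsilon)^{1/m}-\varepsilon^{1/m}\}$, where $\theta$ is smooth, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. Integrate in $\vartheta$ and let $\varepsilon\to0$, noting that $\nabla p_t=0$ at interior zeros of $p_t$. We obtain
$$
\mathbb E\big[\mathbf 1_{\{|X_t|\le1/2\}}|X_t|^{\alpha-2}\big]\le C+C\,\mathbb E\big[\mathbf 1_{\{|X_t|\le1\}}|X_t|^{m+\alpha-2}|\nabla\log p_t(X_t)|^m\big].
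$$
By (17), the last expectation is infinite. ∎
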